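\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hg}{\hat\gamma}
\newcommand{\hth}{\hat\theta}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}

\title{Semiparametric Inference at Every Polynomial First-Step Rate:\\
A Universal Multi-Scale Jackknife}
\author{Claude}
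\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi and Yang (2019) show that a two-step semiparametric estimator is asymptotically normal after bias correction if its first step has noise of order $n^{-r}$ and bias of order $n^{-s}$, with $r>1/6$ and $s>1/4$. We prove asymptotic normality for all $r,s>0$. The result is uniform in the tuning parameter and allows discontinuous moment functions. For kernel first steps we give one explicit sequence of jackknife weights that removes the smoothing, nonlinear and own-observation biases of all orders. The weights do not depend on the model, the kernel, the dimension $d$ or the smoothness. In smooth models they yield root-$n$ inference, with no increase in asymptotic variance, for all bandwidths $n^{-\kappa}$ with $0<\kappa<1/d$, including data-driven ones. Under finite smoothness we obtain a range of $\kappa$ that, apart from its endpoints, no multi-scale jackknife with stable weights can enlarge.
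\end{abstract}

\section{Introduction}

The classical theory of two-step semiparametric estimation linearizes the moment function in the nonparametric first step, and so needs that step to converge faster than $n^{1/4}$ (Newey, 1994). Cattaneo, Crump and Jansson (2013) and Cattaneo and Jansson (2018) keep the quadratic term, which lowers the requirement to $n^{1/6}$. Choi and Yang (2019), henceforth CY, also let the smoothing bias be non-negligible. Their main theorem (Theorem 2 there) gives a normal limit when the noise and the bias of the first step have orders $n^{-r}$ and $n^{-s}$, with $r>1/6$ and $s>1/4$. For a kernel of order $m$ in dimension $d$ and bandwidth $h=n^{-\kappa}$, their multi-scale jackknife makes this limit usable for inference when
\begin{equation}\label{eq:CY}
\frac1{4m}<\kappa<\frac2{3d}.
\end{equation}
For a Gaussian kernel this range is empty once $d\ge6$, although the first step is consistent for every $\kappa\in(0,1/d)$.

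Our first result, Theorem \ref{thm:AN}, replaces the two rate conditions by $r>0$ and $s>0$. It needs two derivatives of a projection of the moment function, and it holds uniformly in the tuning parameter. We prove the asymptotic linearity and normality that CY take as assumptions.

The second result, Theorem \ref{thm:MSJ}, makes the approximation feasible. For kernel first steps, the bias is approximately a polynomial in $h$ and $1/(nh^d)$. We give weights on a geometric grid of bandwidths that annihilate every nonzero integer power of $h$ at once. Suppose that the projected moment function has $k\le\infty$ derivatives, that the first-step target has smoothness $\beta$, and that the derivatives of the moment function have smoothness $\beta'\le\beta$ in the covariates. The resulting jackknife is asymptotically normal around the true parameter when
\begin{equation}\label{eq:new}
\frac1{2\min\{\beta+\beta',\,km\}}<\kappa<\frac{1-1/k}{d}.
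\end{equation}
When $k=\infty$ the kernel order drops out. If the distribution is also smooth, the range is all of $(0,1/d)$. The bandwidth may be chosen from the data in any way, and half-sampling gives valid confidence intervals (Theorem \ref{thm:half}).

The third result, Theorem \ref{thm:sharp}, is a converse. No choice of stable weights can move the bounds $1/\{2(\beta+\beta')\}$ and $(1-1/k)/d$. Thus \eqref{eq:new} is sharp whenever $km\ge\beta+\beta'$.

The closest earlier work beyond the quadratic expansion concerns entropies and divergences. Sricharan, Wei and Hero (2013) and Moon, Sricharan, Greenewald and Hero (2018) combine kernel plug-in estimators across bandwidths, with weights computed for a given dimension and bandwidth rate. The latter paper obtains mean squared error $O(1/n)$ when $\beta\ge d$, or when $\beta>d/2$ for special functionals. It also proves a central limit theorem, centered at the mean of the estimator, whenever $h\to0$ and $nh^d\to\infty$. Its proof uses the Efron--Stein inequality, and we use the same idea. Berrett, Samworth and Yuan (2019) obtain efficient entropy estimators by weighting nearest-neighbor estimators. These papers treat explicit smooth functionals of densities. We treat general, possibly discontinuous, estimating equations, and for $k=\infty$ and $\beta'=\beta$ we need only $\beta>d/4$. Expansions that are uniform in the bandwidth were obtained under classical rate conditions by Escanciano, Jacho-Ch\'avez and Lewbel (2014).

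Another line of work accommodates slow first steps by constructing new estimators from higher-order influence functions or higher-order orthogonal moments (Robins, Li, Tchetgen and van der Vaart, 2008; Bonhomme, Jochmans, Newey and Weidner, 2026; Chernozhukov and Shi, 2026; Zhang, Liu and Zhang, 2026). There the correction terms are derived from the model up to a chosen order. The procedure studied here only reruns the original plug-in estimator at $O(\sqrt{\log n})$ bandwidths.

Section \ref{sec:AL} develops the distributional approximation, and Section \ref{sec:inf} the inference procedure. Section \ref{sec:sharp} gives the converse, and Section \ref{sec:con} lists what remains open. Proofs are in the appendix.

\section{Asymptotic Linearity with an Imprecise First Step}\label{sec:AL}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. The symbols $C$ and $c_0$ denote positive constants that may vary, and $\PP_n$ is the empirical measure. Suprema are assumed measurable. We write $X_n\prec a_n$, or $X_n=O_\prec(a_n)$, if
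\[
\|X_n\|_p=O(n^{\epsilon}a_n)\quad\text{for every }p<\infty\text{ and }\epsilon>0.
\]
If $X_n$ depends on parameters, the constants must not depend on them. This is a moment version of the stochastic domination notation of random matrix theory.

\subsection{The estimator}

Let $z_1,\dots,z_n$ be i.i.d.\ copies of $z$, and let $v_i=v(z_i)$ be the part of $z_i$ used in the first step. One may take $v=z$. The parameter $\theta_0$ solves
\[
G(\theta):=\E\,g(z,\theta,\gamma_0(v))=0,
\]
where $\gamma_0$ is an unknown function with values in $\R^{d_\gamma}$ and $\dim g=\dim\theta$. Remark \ref{rem:GMM} treats overidentified models.

As in Section 2.3 of CY, the first step is a sample average. For a tuning parameter $h\in\cH_n\subset[0,n^C]$, it estimates $\gamma_0(v_i)$ by
\[
\hg_i(h)=\frac1N\Big\{\sum_{j\ne i}\psi_h(v_i,v_j)+\iota\,\psi_h(v_i,v_i)\Big\},\qquad N=n-1+\iota .
\]
Here $\iota=0$ gives the leave-one-out estimator. The choice $\iota=1$ keeps the own observation, which causes the singularity bias of CY. Put
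\[
\hG_n(\theta,h)=\frac1n\sum_{i=1}^n g(z_i,\theta,\hg_i(h)),\qquad G_n(\theta,h)=\E\,\hG_n(\theta,h).
\]
The plug-in estimator $\hth_n(h)$ is any point of $\Theta$ at which $\|\hG_n(\cdot,h)\|$ is within $1/n$ of its infimum over $\Theta$.

\begin{assumption}[First Step]\label{as:FS}
For some $r\in(0,1/2]$ and $s>0$, uniformly in $h\in\cH_n$ and for $j=1,2$:
\begin{enumerate}
\item[(a)] $\psi_h(v_1,v_j)\prec n^{1-2r}$ and $\E[\|\psi_h(v_1,v_2)\|\mid v_j]\prec1$;
\item[(b)] $\E[\psi_h(v_1,v_2)\mid v_1]-\gamma_0(v_1)\prec n^{-s}$;
\item[(c)] the Lipschitz constant of $h\mapsto\psi_h(v_1,v_j)$ on $\cH_n$ is $\prec n^C$.
\end{enumerate}
\end{assumption}

Part (a) makes the noise of the first step $\prec n^{-r}$, and (b) bounds its bias. For an integer tuning parameter, (c) follows from (a).

Like Section 3.3 of CY, we ask for smoothness of a projection of $g$ only. Let $\bar g(v,\theta,c)=\E[g(z,\theta,c)\mid v]$, computed from a regular conditional distribution, and let
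\[
\omega_\epsilon(z,\theta,c)=\sup\big\{\|g(z,\theta',c')-g(z,\theta,c)\|:\ \theta'\in\Theta,\ \|\theta'-\theta\|+\|c'-c\|\le\epsilon\big\}.
\]

\begin{assumption}[Smooth Projection of Order $k$]\label{as:SP}
Let $k\in\{2,3,\dots,\infty\}$. The set $\Theta$ is compact and convex, with $\theta_0$ in its interior.
\begin{enumerate}
\item[(a)] $\bar g$ is $k$ times continuously differentiable in $(\theta,c)$. The supremum over $(\theta,c)$ of $\|g\|$, and that of the norm of each derivative of $\bar g$ of order at most $k$, have moments of all orders.
\item[(b)] There are $a\in(0,1]$ and $F(v)$ with moments of all orders such that $\E[\omega_\epsilon(z,\theta,c)^2\mid v]\le F(v)\epsilon^{2a}$ for all $\theta,c,\epsilon$.
\item[(c)] $\theta_0$ is the only zero of $G$ in $\Theta$, and $G_\theta=\partial_\theta G(\theta_0)$ has full column rank.
\end{enumerate}
\end{assumption}

Part (b) is a conditional form of the continuity condition of Chen, Linton and Van Keilegom (2003). It allows indicator functions of $\theta$ and of $c$.

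\begin{remark}[Localization]\label{rem:loc}
It suffices that (a) and (b) hold for $\|c-\gamma_0(v)\|\le\varrho$, with $\varrho>0$ fixed. Take a smooth compactly supported map $\chi$ into the ball of radius $\varrho$ that is the identity near zero, and replace $c$ by $\gamma_0(v)+\chi(c-\gamma_0(v))$ inside $g$. By \eqref{eq:unif} in the appendix, this changes $\hG_n$ only on an event of vanishing probability. The function $G_n$ is then computed from the modified $g$. Ratios and logarithms of the first step are covered in this way.
\end{remark}

\subsection{Linearization around the mean}

Let $D(v)=\partial_c\bar g(v,\theta_0,\gamma_0(v))$ and $\alpha_h(v)=\E[D(v_1)\psi_h(v_1,v)]$, where the expectation is over $v_1$ only.

\begin{assumption}[Adjustment Term]\label{as:AT}
There are $t>0$ and $\alpha(v)$ with moments of all orders such that $\sup_{h\in\cH_n}\|\alpha_h(v)-\alpha(v)\|_2=O(n^{-t})$.
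\end{assumption}

Define the usual influence function and variance (Newey, 1994) by
\[
\zeta(z)=g(z,\theta_0,\gamma_0(v))+\alpha(v)-\E\alpha(v),\qquad
\cJ_0=-G_\theta^{-1},\qquad \Sigma_\theta=\cJ_0\operatorname{Var}(\zeta)\cJ_0^\top .
\]

The restriction $r>1/6$ comes from bounding a cubic Taylor remainder by its absolute value. Such a remainder can be large on average while its fluctuation is small. We therefore subtract the exact mean and bound the fluctuation directly.

\begin{lemma}\label{lem:lin}
Let Assumptions \ref{as:FS}--\ref{as:AT} hold with $k=2$. For $0\le\delta\le r\wedge s$ and any constant $C_0$,
\[
\sup_{h\in\cH_n}\ \sup_{\theta\in\Theta,\ \|\theta-\theta_0\|\le C_0n^{-\delta}}
\big\|\hG_n(\theta,h)-G_n(\theta,h)-\PP_n\zeta\big\|\prec n^{-1/2}\big(n^{-a\delta}+n^{-t}\big).
\]
\end{lemma}

\subsection{Asymptotic normality at every polynomial rate}

\begin{theorem}[Asymptotic normality]\label{thm:AN}
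Let Assumptions \ref{as:FS}--\ref{as:AT} hold with $k=2$ and any $r,s>0$. For large $n$ and every $h\in\cH_n$, the function $G_n(\cdot,h)$ has a unique zero $\theta_0+\cB_n(h)$ in $\Theta$, and $\sup_h\|\cB_n(h)\|\prec n^{-(r\wedge s)}$. For some $\eta>0$,
\begin{equation}\label{eq:AL}
\sup_{h\in\cH_n}\big\|\hth_n(h)-\theta_0-\cB_n(h)-\cJ_0\PP_n\zeta\big\|=\OP(n^{-1/2-\eta}).
\end{equation}
Hence $\sqrt n\{\hth_n(\hat h)-\theta_0-\cB_n(\hat h)\}\Rightarrow\cN(0,\Sigma_\theta)$ for every statistic $\hat h$ with values in $\cH_n$.
\end{theorem}

\begin{remark}[The two biases of CY]\label{rem:CY}
Let $\bar\gamma_1=\E[\hg_1\mid v_1]$. The average nonparametric bias and the nonlinear bias of CY are
\[
\cB^{\tt ANB}=\E[D(v_1)\{\bar\gamma_1-\gamma_0(v_1)\}],\qquad
\cB^{\tt NL}=\tfrac12\E\,\partial_c^2\bar g(v_1,\theta_0,\gamma_0(v_1))[\hg_1-\bar\gamma_1,\hg_1-\bar\gamma_1].
\]
If $k\ge3$, $r>1/6$ and $s>1/4$, then $\cB_n=\cJ_0(\cB^{\tt ANB}+\cB^{\tt NL})+o(n^{-1/2})$; see Appendix \ref{ap:AN}. So Theorem \ref{thm:AN} recovers their centering in their range of rates.
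\end{remark}

\section{Bias-Robust Inference}\label{sec:inf}

From now on the first step is a kernel estimator. Let $x\in\R^d$ and $y\in\R^{d_y}$ be functions of $v$, and let $x$ have density $f$. For a kernel $K$ with values in $\R^{d_\gamma\times d_y}$, put
\[
\psi_h(v_i,v_j)=h^{-d}K\Big(\frac{x_j-x_i}{h}\Big)y_j,\qquad
\gamma_0(x)=\Big(\int K\Big)f(x)\E[y\mid x].
\]
Kernel density estimators have this form. Nadaraya--Watson and local polynomial estimators of a regression function are rational functions of such a vector. The set of bandwidths is
\[
\cH_n=[n^{-\kappa_2},n^{-\kappa_1}],\qquad 0<\kappa_1\le\kappa_2<1/d .
\]

\subsection{Biases of all orders}

For $p\in\{1,\infty\}$, let $\Lambda_p^\beta$ be the Besov space $B^\beta_{p,\infty}(\R^d)$; see Triebel (1983). The space $\Lambda^\beta_\infty$ contains the H\"older space of order $\beta$, and equals it for noninteger $\beta$. Its compactly supported members belong to $\Lambda_1^\beta$.

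\begin{assumption}[Kernel and Smoothness]\label{as:K}
Let $0<\beta'\le\beta$, and let $m\ge1$ be an integer.
\begin{enumerate}
\item[(a)] $K$ is Lipschitz. Both $K$ and its almost everywhere defined gradient decay faster than any power. Also $\int K(u)u^\nu du=0$ for multi-indices with $0<|\nu|<m$.
\item[(b)] $f$ is bounded, $y$ has moments of all orders, and $\mu_\nu(x):=f(x)\E[y^\nu\mid x]$ belongs to $\Lambda_\infty^\beta$ for each $\nu\ne0$.
\item[(c)] For each derivative $\partial^\lambda$ in $(\theta,c)$ of order less than $k$ that involves $c$, the function
\[
A_{\lambda\nu}(x):=f(x)\,\E[y^\nu\,\partial^\lambda\bar g(v,\theta_0,\gamma_0(x))\mid x]
\]
belongs to $\Lambda_1^{\beta'}$. This is required for all $\nu$ if $\iota=1$, and for $\nu=0$ if $\iota=0$.
\end{enumerate}
\end{assumption}

The value $m=1$ places no restriction on the moments of $K$.

\begin{lemma}\label{lem:ver}
Assumptions \ref{as:SP} and \ref{as:K} imply Assumptions \ref{as:FS} and \ref{as:AT}, with
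\[
r=\frac{1-d\kappa_2}{2},\qquad s=\kappa_1(m\wedge\beta),\qquad \alpha(v)=f(x)\E[D(v)\mid x]\Big(\int K\Big)y .
\]
\end{lemma}

\begin{lemma}[Bias expansion]\label{lem:bias}
Let Assumptions \ref{as:SP} and \ref{as:K} hold with $k<\infty$. Fix $0<b<\beta+\beta'$ and $0<\delta<r\wedge s$. There are finitely many vectors $c_{ij}$, indexed by integers $i,j\ge0$ and independent of $n$ and $h$, such that uniformly in $h\in\cH_n$,
\begin{equation}\label{eq:bias}
\cB_n(h)=\sum_{(i,j)\ne(0,0)}c_{ij}\,\frac{h^i}{(nh^d)^j}+O\big(h^b+n^{-k\delta}+n^{-1}\big).
\end{equation}
\end{lemma}

The terms with $j=0$ are smoothing biases. Those with $i=0$ are nonlinear and singularity biases, and the others are interactions. The expansion reaches any order below $\beta+\beta'$, although $\gamma_0$ has only $\beta$ derivatives. For linear and quadratic functionals this gain is the familiar smoothing effect of a convolution (Bickel and Ritov, 2003; Newey, Hsieh and Robins, 2004; Gin\'e and Nickl, 2008). Lemma \ref{lem:LP} in the appendix extends it to products of any length.

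\subsection{A universal multi-scale jackknife}

For fixed $n$, the $(i,j)$ term of \eqref{eq:bias} is a multiple of $h^{i-dj}$. If $i=dj$, it equals $c_{ij}n^{-j}$ and is negligible. It is therefore enough to remove the nonzero powers of $h$. Fix any $q\in(0,1)$ and define
\begin{equation}\label{eq:w}
w_l=\frac{\sum_{j\ge|l|}(-1)^jq^{j(j+1)/2}}{\prod_{j\ge1}(1-q^j)^3},\qquad l\in\Z .
\end{equation}

\begin{lemma}\label{lem:w}
We have $|w_l|\le Cq^{l^2/2}$ and $\sum_lw_l=1$. Moreover, $\sum_lw_lq^{lj}=0$ for every integer $j\ne0$.
\end{lemma}

For $q=1/4$, the weights are approximately $w_0=2.345$, $w_{\pm1}=-0.719$, $w_{\pm2}=0.047$ and $w_{\pm3}=-0.0007$. Combining bandwidths goes back to Schucany and Sommers (1977). The weights \eqref{eq:w} are a two-sided, infinite-order form of Richardson extrapolation on a geometric grid (Sidi, 2003). Seeley (1964) solves a related infinite system of moment equations.

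Let $L_n=\lceil\{2\log n/\log(1/q)\}^{1/2}\rceil$. Put $w_{nl}=w_l$ for $0<|l|\le L_n$, and choose $w_{n0}$ so that these weights sum to one. The \emph{universal jackknife} is
\[
\hth_n^{\,w}(h)=\sum_{|l|\le L_n}w_{nl}\,\hth_n(q^lh).
\]
All the bandwidths that it uses are within a factor $n^{o(1)}$ of $h$.

\begin{theorem}[Universal jackknife]\label{thm:MSJ}
Let Assumptions \ref{as:SP} and \ref{as:K} hold with $2\le k\le\infty$, and suppose that
\begin{equation}\label{eq:range}
\frac1{2\min\{\beta+\beta',\,km\}}<\kappa_1\le\kappa_2<\frac{1-1/k}{d}.
\end{equation}
(i) For some $\eta>0$,
\begin{equation}\label{eq:MSJ}
\sup_{h\in\cH_n}\big\|\hth_n^{\,w}(h)-\theta_0-\cJ_0\PP_n\zeta\big\|=\OP(n^{-1/2-\eta}).
\end{equation}
Hence $\sqrt n\{\hth_n^{\,w}(\hat h)-\theta_0\}\Rightarrow\cN(0,\Sigma_\theta)$ for every statistic $\hat h$ with $\PP(\hat h\in\cH_n)\to1$.

\noindent(ii) The same holds for $\sum_{l=1}^Q\tilde w_l\hth_n(\rho_lh)$, with fixed scales $\rho_l>0$ and fixed weights, if $\sum_l\tilde w_l=1$ and
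\[
\sum_l\tilde w_l\rho_l^{\,i-dj}=0\quad\text{for all integers }i,j\ge0\text{ with }i\ne dj\text{ and }i\kappa_1+j(1-d\kappa_2)\le\tfrac12 .
\]
\end{theorem}

Part (ii) is a jackknife of the kind used by CY, and its weights depend on the bandwidth range. The weights in part (i) do not. In both cases the limiting variance is $\Sigma_\theta$. CY suggest heuristically that the jackknife need not lose efficiency, and the theorem confirms this in the present setting.

For $k=3$ and a smooth distribution, \eqref{eq:range} becomes $1/(6m)<\kappa<2/(3d)$, which already contains \eqref{eq:CY}. For $k=\infty$ and $\beta'=\beta$, it becomes $1/(4\beta)<\kappa<1/d$ for every admissible kernel, nonnegative ones included. This range is nonempty exactly when $\beta>d/4$. Below that well-known threshold, not even $\int f^2$ can be estimated uniformly at rate $\sqrt n$ (Bickel and Ritov, 1988; Birg\'e and Massart, 1995).

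\begin{remark}[GMM]\label{rem:GMM}
If $\dim g>\dim\theta$, apply the weights to the moments. Let $W_n$ converge in probability to a positive definite $W_0$, and minimize $\|W_n^{1/2}\sum_lw_{nl}\hG_n(\theta,q^lh)\|$ over $\Theta$ to within $1/n$. Under the conditions of Theorem \ref{thm:MSJ}, this estimator satisfies \eqref{eq:MSJ} with remainder $\oP(n^{-1/2})$ and $\cJ_0=-(G_\theta^\top W_0G_\theta)^{-1}G_\theta^\top W_0$. See Appendix \ref{ap:MSJ}.
\end{remark}

\subsection{Half-sample inference}

Since \eqref{eq:MSJ} is uniform in the bandwidth, the jackknife histogram of Wu (1990) can be used without selecting the bandwidth again.

\begin{algorithm}[Half-sampling]
(1) Keep each observation independently with probability $1/2$. (2) Compute the universal jackknife $\hth^{\,w*}(\hat h)$ from the retained observations, using the full-sample $\hat h$. (3) Repeat, and use the distribution of $\hth^{\,w*}(\hat h)-\hth_n^{\,w}(\hat h)$ in place of that of $\hth_n^{\,w}(\hat h)-\theta_0$.
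\end{algorithm}

\begin{theorem}[Half-sampling]\label{thm:half}
Under the conditions of Theorem \ref{thm:MSJ}(i), the conditional law of $\sqrt n\{\hth^{\,w*}(\hat h)-\hth_n^{\,w}(\hat h)\}$ given the data converges weakly, in probability, to $\cN(0,\Sigma_\theta)$. Its quantiles therefore give asymptotically exact confidence intervals for every linear combination of $\theta_0$ with positive limiting variance.
\end{theorem}

\subsection{Discontinuous functionals}

When $g$ is discontinuous, the projection $\bar g$ is usually unknown. This makes analytical bias correction difficult. Neither the jackknife nor the half-sampling algorithm uses $\bar g$.

\begin{example}[Hit Rates]
Let $z=(Y,x)$, $v=x$, $y\equiv1$, $\int K=1$ and $g=1\{Y\ge c\}-\theta$. Then $\theta_0=\PP\{Y\ge f(x)\}$ and $\bar g=1-F_Y(c\mid x)-\theta$. Suppose that $f$ is compactly supported and $\beta$-H\"older on $\R^d$. Suppose also that each $\partial_c^jF_Y(c\mid\cdot)$, $j\ge1$, is bounded in $\beta$-H\"older norm uniformly in $c$. The assumptions then hold with $k=\infty$, $a=1/2$ and $\beta'=\beta$. A Gaussian kernel gives valid inference for $1/(4\beta)<\kappa<1/d$, in any dimension.
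\end{example}

\begin{example}[Quantiles of a Potential Outcome]
Let $T$ be a binary treatment with propensity score $\pi(x)$. Take $z=(Y,T,x)$, $v=(T,x)$, $y=(1,T)^\top$ and $\int K=I_2$, so that $\gamma_0=(f,f\pi)^\top$. Inverse probability weighting for the $\tau_0$-quantile uses
\[
g=\varpi(x)\,T\,\frac{c_1}{c_2}\,\big(1\{Y\le\theta\}-\tau_0\big).
\]
Here $\varpi\ge0$ is a nonzero smooth trimming weight with compact support, on which $f\pi$ is bounded away from zero. Suppose that $f$ and $f\pi$ are $\beta$-H\"older. Suppose also that $F_Y(\theta\mid x,T=1)$ has a positive density, and that it and each of its $\theta$-derivatives are bounded in $\beta'$-H\"older norm in $x$, uniformly in $\theta$. With Remark \ref{rem:loc}, the assumptions hold with $k=\infty$. Inference is valid for $1/\{2(\beta+\beta')\}<\kappa<1/d$, and no outcome regression is estimated.
\end{example}

\section{Sharpness of the Bandwidth Range}\label{sec:sharp}

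Consider the leave-one-out density estimator as the first step, so that $z=v=x$, $y\equiv1$, $\iota=0$ and $\int K=1$. A \emph{stable jackknife with exponent $\kappa$} is a finite sum $\tilde\theta_n=\sum_l\tilde w_{nl}\hth_n(h_{nl})$ with nonrandom weights and bandwidths such that
\[
\sum_l|\tilde w_{nl}|\le n^{o(1)},\qquad h_{nl}=n^{-\kappa+o(1)}\ \text{ uniformly in }l .
\]
The number of scales may grow arbitrarily. The class contains the uncorrected estimator and both jackknives of Theorem \ref{thm:MSJ} at $h=n^{-\kappa}$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $d$, $2\le k\le\infty$, $0<\beta'\le\beta$, and a kernel of any order satisfying Assumption \ref{as:K}(a). Let $\kappa>0$, $\kappa\ne1/d$, and suppose that
\[
\kappa<\frac1{2(\beta+\beta')}\qquad\text{or}\qquad\kappa>\frac{1-1/k}{d}.
\]
For every stable jackknife with exponent $\kappa$, there are a density $f$ and a moment function $g$, not depending on $n$ and satisfying Assumptions \ref{as:SP} and \ref{as:K}, for which $\sqrt n(\tilde\theta_n-\theta_0)$ is not bounded in probability.
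\end{theorem}

In particular, the bound $2/(3d)$ in \eqref{eq:CY} is the right one for moment functions with three derivatives. By Theorem \ref{thm:MSJ}, each further derivative raises it.

\section{Conclusion}\label{sec:con}

Under our conditions, a plug-in semiparametric estimator has its classical fluctuation at every polynomial first-step rate. For kernel first steps, one fixed sequence of weights removes its bias over a range of bandwidths that is sharp when $km\ge\beta+\beta'$.

Our conditions are primitive, whereas those of CY are high-level, and the two sets are not nested. We require moments of all orders. Assumption \ref{as:FS} excludes first steps that estimate derivatives and general series estimators with an estimated Gram matrix. Assumption \ref{as:K} excludes jumps of $\gamma_0$ at the edge of the support. We make no claim at the endpoints of \eqref{eq:range} or at $\kappa=1/d$. We also have not determined whether the bound $1/(2km)$ is needed when $km<\beta+\beta'$. Finite-sample performance remains to be studied.

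\appendix
\section{Proofs}

\subsection{Moment bounds}

We use four rules. Rosenthal's and Burkholder's inequalities can be found in Hall and Heyde (1980, Chapter 2).

\medskip\noindent
(R1) The relation $\prec$ is preserved by sums, products, positive powers and conditional expectations. It is also preserved by maxima over polynomially many terms, because $\|\max_{j\le M}|X_j|\|_p\le M^{1/p}\max_j\|X_j\|_p$ and $p$ can be taken large.

\medskip\noindent
(R2) If $X\prec a_n$, $0\le Y\prec n^C$ and $\E[Y\mid\cF]\prec1$, then $\E[|X|Y\mid\cF]\prec a_n$.

Indeed, for any $\epsilon>0$ we have $|X|Y\le n^\epsilon a_nY+|X|Y\{|X|/(n^\epsilon a_n)\}^M$. The last term is $\prec a_n$ once $M\epsilon\ge C$.

\medskip\noindent
(R3) Let $X_1,\dots,X_n$ be independent and centered given $\cF$. If $\E[\|X_j\|^2\mid\cF]\prec a_n^2$ and $X_j\prec b_n$, then $\sum_jX_j\prec\sqrt n\,a_n+b_n$.

This follows by taking expectations, with $p$ large, in Rosenthal's inequality
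\[
\E\Big[\big\|\sum_jX_j\big\|^p\,\Big|\,\cF\Big]\le C_p\Big(\sum_j\E[\|X_j\|^2\mid\cF]\Big)^{p/2}+C_p\sum_j\E[\|X_j\|^p\mid\cF].
\]

\medskip\noindent
(R4) Let $Z,Z_1,\dots,Z_n$ be integrable functions of $v_1,\dots,v_n$, where $Z_j$ does not involve $v_j$. If $Z-Z_j\prec a_n$, then $Z-\E Z\prec\sqrt n\,a_n$.

This is an $L^p$ form of the Efron--Stein inequality. Let $\E_j$ denote expectation given $v_1,\dots,v_j$. The martingale differences of $Z$ satisfy $d_j=(\E_j-\E_{j-1})(Z-Z_j)$, so $\|d_j\|_p\le2\|Z-Z_j\|_p$. For $p\ge2$, Burkholder's and Minkowski's inequalities give $\|\sum_jd_j\|_p^2\le C_p\sum_j\|d_j\|_p^2$.

\subsection{Proof of Lemma \ref{lem:lin}}

Write $\psi_{ij}=\psi_h(v_i,v_j)$, $\gamma_{0i}=\gamma_0(v_i)$ and $\cV=\sigma(v_1,\dots,v_n)$.

\emph{Step 1: averages of $\psi$.} By Assumption \ref{as:FS}(a) and (R2), $\E[\|\psi_{ij}\|^2\mid v_i]\prec n^{1-2r}$ for $j\ne i$. Applying (R3) given $v_i$, and then Assumption \ref{as:FS}(a) and (b), we get
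\begin{equation}\label{eq:gam}
\hg_i-\E[\hg_i\mid v_i]\prec n^{-r},\qquad \E[\hg_i\mid v_i]-\gamma_{0i}\prec n^{-s}+n^{-2r}.
\end{equation}
Take a net of $\cH_n$ of polynomial size with a sufficiently small polynomial mesh. Assumption \ref{as:FS}(c) and (R1) then give
\begin{equation}\label{eq:unif}
\sup_{h\in\cH_n}\max_i\|\hg_i(h)-\gamma_{0i}\|\prec n^{-(r\wedge s)}.
\end{equation}
Similarly, (R2) gives $\alpha_h(v_1)\prec1$ and $\E[(1+\|D(v_2)\|^2)\|\psi_{21}\|^2\mid v_1]\prec n^{1-2r}$. Applying (R3) given $v_1$,
\begin{equation}\label{eq:col}
\frac1N\sum_{i\ge2}\|\psi_{i1}\|\prec1,\qquad
\frac1N\sum_{i\ge2}D(v_i)\psi_{i1}-\alpha_h(v_1)\prec n^{-r}.
\end{equation}

\emph{Step 2: a fixed pair $(\theta,h)$.} Let $\|\theta-\theta_0\|\le C_0n^{-\delta}$, and put
\[
e_i=g(z_i,\theta,\hg_i)-g(z_i,\theta_0,\gamma_{0i}),\qquad
\bar e_i=\E[e_i\mid\cV]=\bar g(v_i,\theta,\hg_i)-\bar g(v_i,\theta_0,\gamma_{0i}).
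\]
With $Z=\sum_i\{\bar e_i-\alpha_h(v_i)\}$, we have the identity
\begin{equation}\label{eq:dec}
n(\hG_n-G_n-\PP_n\zeta)=\sum_i(e_i-\bar e_i)+\sum_i\{(\alpha_h-\alpha)(v_i)-\E(\alpha_h-\alpha)(v)\}+(Z-\E Z).
\end{equation}
Given $\cV$, the $e_i$ are independent. They satisfy $e_i\prec1$, and $\E[\|e_i\|^2\mid\cV]\prec n^{-2a\delta}$ by Assumption \ref{as:SP}(b) and \eqref{eq:unif}. By (R3), the first sum in \eqref{eq:dec} is $\prec n^{1/2-a\delta}+1$. By (R3) and Assumption \ref{as:AT}, the second is $\prec n^{1/2-t}+1$.

For the last term, define
\[
Z_1=\sum_{i\ge2}\big\{\bar g(v_i,\theta,\hg_i-\psi_{i1}/N)-\bar g(v_i,\theta_0,\gamma_{0i})-\alpha_h(v_i)\big\},
\]
which does not involve $v_1$. With $\tilde D_i=\int_0^1\partial_c\bar g(v_i,\theta,\hg_i-u\psi_{i1}/N)\,du$,
\[
Z-Z_1=\bar e_1+\frac1N\sum_{i\ge2}\{\tilde D_i-D(v_i)\}\psi_{i1}
+\Big\{\frac1N\sum_{i\ge2}D(v_i)\psi_{i1}-\alpha_h(v_1)\Big\}.
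\]
The bounds on the first two derivatives of $\bar g$, together with \eqref{eq:unif} and $\psi_{i1}/N\prec n^{-2r}$, give $\bar e_1\prec n^{-\delta}$ and $\max_i\|\tilde D_i-D(v_i)\|\prec n^{-\delta}$. By \eqref{eq:col}, $Z-Z_1\prec n^{-\delta}$. The same holds for each other index by symmetry. So (R4) gives $Z-\E Z\prec n^{1/2-\delta}$. Since $a\le1$ and $\delta\le1/2$, the asserted bound holds at each $(\theta,h)$, with uniform constants.

\emph{Step 3: the supremum.} Take an $n^{-M}$-net of the set of pairs $(\theta,h)$, of polynomial size. By (R1), the bound holds for the maximum over the net. By Assumption \ref{as:FS}(c), there is a $\cV$-measurable $\epsilon_n\prec n^{C-M}$ such that
\[
\|\theta'-\theta\|+\max_i\|\hg_i(h')-\hg_i(h)\|\le\epsilon_n
\]
whenever $(\theta',h')$ is within $n^{-M}$ of a net point $(\theta,h)$. Choose $M$ so that $\epsilon_n^a\prec n^{-1}$. For such pairs,
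\[
\|\hG_n(\theta',h')-\hG_n(\theta,h)\|\le\Omega(\theta,h):=\frac1n\sum_i\omega_{\epsilon_n}(z_i,\theta,\hg_i(h)).
\]
Given $\cV$, the summands are independent. They are $\prec1$ and have conditional second moments $\prec n^{-2}$. Their conditional means are thus $\prec n^{-1}$, and (R3) gives $\Omega\prec n^{-1}$. This remains true for the maximum over the net. Taking expectations bounds the oscillation of $G_n$ in the same way. \qed

\subsection{Proof of Theorem \ref{thm:AN} and Remark \ref{rem:CY}}\label{ap:AN}

The argument follows Pakes and Pollard (1989), with a moving center. Put $\delta_0=r\wedge s$. All bounds are uniform in $h$. By Assumption \ref{as:SP} and \eqref{eq:unif},
\begin{equation}\label{eq:pop}
\sup_\theta\big(\|G_n-G\|+\|\partial_\theta G_n-\partial_\theta G\|\big)\prec n^{-\delta_0},\qquad
\|G(\theta)\|\ge c_0\|\theta-\theta_0\|\ \text{ on }\Theta .
\end{equation}
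The second $\theta$-derivatives of $G$ and $G_n$ are bounded. For large $n$, the map $\theta\mapsto\theta+\cJ_0G_n(\theta,h)$ is therefore a contraction of a small fixed closed ball around $\theta_0$ into itself. By \eqref{eq:pop}, every zero of $G_n(\cdot,h)$ is within $O_\prec(n^{-\delta_0})$ of $\theta_0$. Hence there is exactly one zero $\theta_n=\theta_0+\cB_n(h)$, and $\cB_n\prec n^{-\delta_0}$.

Lemma \ref{lem:lin} with $\delta=0$ and \eqref{eq:pop} give $\sup_{\theta,h}\|\hG_n-G\|\prec n^{-\delta_0}$. Comparing the criterion at $\hth_n$ and at $\theta_0$ yields $\sup_h\|\hth_n-\theta_0\|\prec n^{-\delta_0}$.

Let $\delta=\delta_0/2$ and $\theta^\dagger=\theta_n+\cJ_0\PP_n\zeta$. With probability tending to one, $\hth_n$, $\theta_n$ and $\theta^\dagger$ lie within $n^{-\delta}$ of $\theta_0$ for all $h$. On that ball $\partial_\theta G_n=G_\theta+O(n^{-\delta})$. For $0<\eta<a\delta\wedge t$, Lemma \ref{lem:lin} then gives, uniformly on the ball,
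\[
\hG_n(\theta,h)=G_\theta(\theta-\theta^\dagger)+O(n^{-\delta}\|\theta-\theta_n\|)+\OP(n^{-1/2-\eta}).
\]
At $\theta=\theta^\dagger$ the right side is $\OP(n^{-1/2-\eta})$. By near minimality, so is $\hG_n(\hth_n,h)$. Evaluating the display at $\hth_n$ gives
\[
\|\hth_n-\theta^\dagger\|\le Cn^{-\delta}\big(\|\hth_n-\theta^\dagger\|+\|\PP_n\zeta\|\big)+\OP(n^{-1/2-\eta}).
\]
This proves \eqref{eq:AL}. The central limit theorem for $\PP_n\zeta$ completes the proof of the theorem.

For Remark \ref{rem:CY}, let $s'=s\wedge2r>1/4$. Expand $\bar g$ to second order in $c$. The terms linear in $\hg_1-\bar\gamma_1$ have mean zero given $v_1$, so \eqref{eq:gam} gives
\[
G_n(\theta_0,h)=\cB^{\tt ANB}+\cB^{\tt NL}+O_\prec(n^{-2s'}+n^{-3\delta_0}).
\]
First-order expansions of $\bar g$ and $\partial_\theta\bar g$ show in the same way that $G_n(\theta_0,h)$ and $\partial_\theta G_n(\theta_0,h)-G_\theta$ are $\prec n^{-s'}$. Thus $\cB_n\prec n^{-s'}$ and $0=G_n(\theta_0,h)+G_\theta\cB_n+O_\prec(n^{-2s'})$. The claim follows because $2s'>1/2$ and $3\delta_0>1/2$. \qed

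\subsection{Proof of Lemma \ref{lem:ver}}

We have $\|\psi_h(v_1,v_j)\|\le Ch^{-d}\|y_j\|\prec n^{d\kappa_2}=n^{1-2r}$. The functions $f$ and $f\,\E[\|y\|^2\mid x]$ are bounded. A change of variables therefore gives $\E[\|\psi_{12}\|\mid v_1]\le C$ and $\E[\|\psi_{12}\|\mid v_2]\le C\|y_2\|$. This proves Assumption \ref{as:FS}(a).

Let $\mu=f\,\E[y\mid x]$. By Taylor's theorem,
\[
\E[\psi_{12}\mid v_1]-\gamma_0(x_1)=\int K(u)\{\mu(x_1+hu)-\mu(x_1)\}\,du=O(h^b)
\]
for every noninteger $b<m\wedge\beta$, which gives (b). Part (c) follows from $\|\partial_h\psi_h(v_1,v_j)\|\le Ch^{-d-1}\|y_j\|$.

Let $A=f\,\E[D\mid x]$. Then $\alpha_h(v)=\{\int A(x-hu)K(u)\,du\}\,y$. Since $f$ is bounded and $D$ has all moments, $A\in L^3(\R^d)$ and $\alpha(v)$ has all moments. Put $\Delta_\tau=A(\cdot-\tau)-A$. As $A\in\Lambda_1^{\beta'}$, we have $\|\Delta_\tau\|_1\le C\|\tau\|^{\beta'\wedge1/2}$. Also $\|\Delta_\tau\|_2\le\|\Delta_\tau\|_1^{1/4}\|\Delta_\tau\|_3^{3/4}$, where these norms refer to Lebesgue measure. By Minkowski's inequality,
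\[
\big(\E\|\alpha_h(v)-\alpha(v)\|^2\big)^{1/2}\le C\int\|\Delta_{hu}\|_2\|K(u)\|\,du\le Ch^{(\beta'\wedge1/2)/4}.
\]
This proves Assumption \ref{as:AT}. \qed

\subsection{Proof of Lemma \ref{lem:bias}}

The following lemma rests on a standard observation of Littlewood--Paley theory: a product can have a nonzero integral only if its two highest frequencies are comparable.

\begin{lemma}\label{lem:LP}
Let $0<\beta'\le\beta$, $\phi_0\in\Lambda_1^{\beta'}$ and $\phi_1,\dots,\phi_B\in\Lambda_\infty^\beta$, where $B\ge1$. Define
\[
\Phi(\tau)=\int\phi_0(x)\prod_{\ell=1}^B\phi_\ell(x+\tau_\ell)\,dx,\qquad \tau\in\R^{dB}.
\]
For each $0<b<\beta+\beta'$ there is a polynomial $\Pi$ with $|\Phi(\tau)-\Pi(\tau)|\le C\|\tau\|^b$ for all $\tau$.
\end{lemma}

\begin{proof}
We use the dyadic description of Besov spaces (Triebel, 1983). A function $\phi$ is in $\Lambda_p^\beta$ if and only if $\phi=\sum_{j\ge0}\phi^{(j)}$, where $\|\phi^{(j)}\|_p\le C2^{-j\beta}$ and the Fourier transform of $\phi^{(j)}$ is supported in $\{2^{j-1}\le\|\cdot\|\le2^{j+1}\}$, or in $\{\|\cdot\|\le2\}$ for $j=0$. Bernstein's inequality gives $\|\partial^\nu\phi^{(j)}\|_p\le C_\nu2^{j|\nu|}\|\phi^{(j)}\|_p$.

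Decompose each factor. Then $\Phi$ is an absolutely convergent sum of integrals indexed by $(j_0,\dots,j_B)$. There is a constant $C_B$ with the following property. If one index exceeds all the others by more than $C_B$, the Fourier transform of the integrand vanishes near the origin, so the integral is zero for every $\tau$.

Let $\Phi_J$ be the sum of the terms whose largest index is $J$. Each nonzero term has two indices in $[J-C_B,J]$. Because $\beta'\le\beta$, the product of the norms of those two factors is at most $C2^{-J(\beta+\beta')}$. The sums over the remaining indices are geometric. Hence, for each $\nu$,
\[
\sup_\tau|\partial^\nu\Phi_J(\tau)|\le C_\nu2^{J(|\nu|-\beta-\beta')}.
\]
Let $L$ be the integer with $L<b\le L+1$, and let $\Pi_J$ be the Taylor polynomial of $\Phi_J$ at zero of degree $L$. The coefficients of $\Pi_J$ are summable over $J$, and
\[
|\Phi_J(\tau)-\Pi_J(\tau)|\le C2^{-J(\beta+\beta')}\min\{(2^J\|\tau\|)^L,(2^J\|\tau\|)^{L+1}\}
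\le C2^{-J(\beta+\beta'-b)}\|\tau\|^b .
\]
Summing over $J$ proves the lemma.
\end{proof}

\emph{Step 1: the mean of the moment function.} Put $\sigma=1/(nh^d)$. We show that there is a polynomial $P$, with coefficients independent of $n$ and $h$, such that
\begin{equation}\label{eq:P}
G_n(\theta_0+\vartheta,h)=P(\vartheta,h,\sigma)+O(h^b+n^{-k\delta}+n^{-1})
\end{equation}
uniformly in $\|\vartheta\|\le n^{-\delta}$ and $h\in\cH_n$. We also show that $P(\vartheta,0,0)$ is the Taylor polynomial of $G(\theta_0+\vartheta)$ of degree $k-1$.

Expand $\bar g(v_1,\theta_0+\vartheta,\hg_1)$ around $(\theta_0,\gamma_0(x_1))$ to degree $k-1$. By \eqref{eq:unif}, the remainder has mean $O(n^{-k\delta})$. The means of the terms without $c$-derivatives form the Taylor polynomial of $G$. The mean of any other term is a monomial in $\vartheta$ times
\begin{equation}\label{eq:term}
\E\Big[\partial^\lambda\bar g(v_1,\theta_0,\gamma_0(x_1))\prod_e\{\hg_1-\gamma_0(x_1)\}_e\Big],
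\end{equation}
where $e$ runs through a nonempty list of coordinates. Write
\[
\hg_1-\gamma_0(x_1)=-\gamma_0(x_1)+\frac{\iota}{Nh^d}K(0)y_1+\frac1{Nh^d}\sum_{j\ge2}K\Big(\frac{x_j-x_1}h\Big)y_j .
\]
Multiply out the product in \eqref{eq:term}, and group the terms according to which indices $j$ coincide. Suppose that $M$ factors come from the second or third summand, and that $B$ distinct indices $j\ge2$ occur. By independence and the substitutions $x_j=x_1+hu_\ell$, the group is a fixed finite linear combination of expressions
\begin{equation}\label{eq:block}
\frac{(n-1)\cdots(n-B)\,h^{dB}}{(Nh^d)^M}\int\prod_{\ell=1}^BK_\ell(u_\ell)\;\Phi(hu_1,\dots,hu_B,0,\dots,0)\,du .
\end{equation}
Each $K_\ell$ is a product of entries of $K$. The function $\Phi$ is as in Lemma \ref{lem:LP}, with $\phi_0$ a coordinate of some $A_{\lambda\nu}$ and the other factors among the $\mu_\nu$. The unshifted factors come from $-\gamma_0(x_1)$. If $B=0$, the integral is a constant.

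The prefactor in \eqref{eq:block} equals $\sigma^{M-B}\{1+O(1/n)\}$, and $M\ge B$. By Lemma \ref{lem:LP} and the decay of $K$, the integral is a polynomial in $h$ plus $O(h^b)$. The constant term of that polynomial is the value of the integral at $h=0$. This proves \eqref{eq:P}.

Setting $\sigma=0$ leaves only the groups with $M=B$. These have no own-observation factor and no repeated index. Setting also $h=0$ replaces each kernel sum by $\gamma_0(x_1)$. The groups then add up to \eqref{eq:term} with $\hg_1$ replaced by $\gamma_0(x_1)$, which is zero. This identifies $P(\vartheta,0,0)$.

\emph{Step 2: the zero.} We have $P(0,0,0)=0$ and $\partial_\vartheta P(0,0,0)=G_\theta$. Regard $h$ and $\sigma$ as free variables. The implicit function theorem gives a smooth solution $\vartheta(h,\sigma)$ of $P=0$ near the origin, with $\vartheta(0,0)=0$. Near the origin, also $\|P(\vartheta,h,\sigma)\|\ge c_0\|\vartheta-\vartheta(h,\sigma)\|$.

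By Lemma \ref{lem:ver} and Theorem \ref{thm:AN}, $\|\cB_n(h)\|\le n^{-\delta}$ for large $n$. Evaluating \eqref{eq:P} at $\vartheta=\cB_n(h)$ gives
\[
\cB_n(h)=\vartheta(h,\sigma)+O(h^b+n^{-k\delta}+n^{-1}).
\]
Since $h\le n^{-\kappa_1}$ and $\sigma\le n^{-2r}$, a Taylor polynomial of sufficiently high fixed degree approximates $\vartheta(h,\sigma)$ to within $O(1/n)$. This is \eqref{eq:bias}. \qed

\subsection{Proof of Lemma \ref{lem:w}}

For $l\in\Z$, let $\bar w_l=\sum_{j\ge l}(-1)^jq^{j(j+1)/2}$. The terms with indices $j$ and $-1-j$ cancel, so $\bar w_{-l}=\bar w_l$. Thus $\bar w_l$ is the numerator in \eqref{eq:w}. The alternating series bound gives $|\bar w_l|\le q^{l^2/2}$. For $S\ne0$,
\[
(1-S^{-1})\sum_l\bar w_lS^l=\sum_l(-1)^lq^{l(l+1)/2}S^l=\prod_{j\ge1}(1-q^j)(1-q^jS)(1-q^{j-1}S^{-1}).
\]
The second equality is Jacobi's triple product identity. Cancel the factor $1-S^{-1}$, and use continuity at $S=1$, to obtain
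\[
\sum_lw_lS^l=\prod_{j\ge1}\frac{(1-q^jS)(1-q^j/S)}{(1-q^j)^2}.
\]
The right side is one at $S=1$, and zero at $S=q^j$ for each integer $j\ne0$. \qed

\subsection{Proof of Theorems \ref{thm:MSJ} and \ref{thm:half} and Remark \ref{rem:GMM}}\label{ap:MSJ}

\emph{Theorem \ref{thm:MSJ}.} If $k=\infty$, replace it by a finite value for which \eqref{eq:range} still holds. Choose $\kappa_1'<\kappa_1$ and $\kappa_2'>\kappa_2$ that satisfy \eqref{eq:range}. For large $n$, all bandwidths used lie in $[n^{-\kappa_2'},n^{-\kappa_1'}]$. We apply Theorem \ref{thm:AN} and Lemmas \ref{lem:ver} and \ref{lem:bias} on that interval.

The upper bound in \eqref{eq:range} gives $kr>1/2$. The lower bound and $k\beta\ge\beta+\beta'$ give $ks>1/2$. So we can choose $\delta<r\wedge s$ and $b<\beta+\beta'$ with $k\delta>1/2$ and $\kappa_1'b>1/2$. The remainders in \eqref{eq:AL} and \eqref{eq:bias} are then $\OP(n^{-1/2-\eta})$, uniformly, for some $\eta\in(0,1/2)$. The weights sum to one and their absolute sum is bounded. Hence
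\[
\hth_n^{\,w}(h)-\theta_0-\cJ_0\PP_n\zeta
=\sum_{(i,j)\ne(0,0)}c_{ij}\frac{h^i}{(nh^d)^j}\sum_{|l|\le L_n}w_{nl}\,q^{l(i-dj)}+\OP(n^{-1/2-\eta}).
\]
If $i=dj$, then $j\ge1$ and the term equals $c_{ij}n^{-j}$. If $i\ne dj$, Lemma \ref{lem:w} bounds the inner sum by
\[
C\sum_{|l|>L_n}q^{l^2/2-|l||i-dj|}\le Cq^{L_n^2/2-L_n|i-dj|}\le n^{-1+o(1)},
\]
while $h^i(nh^d)^{-j}\le1$. This proves (i).

In (ii), the terms named in the condition vanish, and those with $i=dj$ are $O(1/n)$. Each of the finitely many others is $O(n^{-i\kappa_1-j(1-d\kappa_2)})$, with $i\kappa_1+j(1-d\kappa_2)>1/2$. \qed

\medskip
\emph{Remark \ref{rem:GMM}.} Lemma \ref{lem:lin}, \eqref{eq:pop} and \eqref{eq:P} do not use $\dim g=\dim\theta$. Let $\hG_n^w$ denote the weighted moment function. Then $\sup_{\theta,h}\|\hG_n^w-G\|\prec n^{-(r\wedge s)}$. With $\delta$ as above, the estimator therefore lies within $n^{-\delta}$ of $\theta_0$ for all $h$, with probability tending to one. Applying the preceding cancellation to \eqref{eq:P} gives
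\[
\hG_n^w(\theta,h)=G(\theta)+\PP_n\zeta+\oP(n^{-1/2})
\]
uniformly in $h$ and on that ball. Comparison with $\theta_0$ shows that the estimation error is uniformly $\OP(n^{-1/2})$.

For $\vartheta=\theta-\theta_0=\OP(n^{-1/2})$, the squared criterion is $\|W_n^{1/2}(G_\theta\vartheta+\PP_n\zeta)\|^2+\oP(1/n)$. This quadratic has a minimizer $\vartheta^\dagger=\cJ_0\PP_n\zeta+\oP(n^{-1/2})$, and it exceeds its minimum by $\|W_n^{1/2}G_\theta(\vartheta-\vartheta^\dagger)\|^2$. The claim follows. \qed

\medskip
\emph{Theorem \ref{thm:half}.} Let $\xi_i=1$ if observation $i$ is kept, and $\xi_i=-1$ otherwise. Given the $\xi_i$, the retained observations are an i.i.d.\ sample of size $n^*=n/2+\OP(\sqrt n)$. If $n/3\le n^*\le n$ and $n$ is large, then $\cH_n\subset[(n^*)^{-\kappa_2'},(n^*)^{-\kappa_1}]$. Theorem \ref{thm:MSJ} applies on this interval, and its uniformity lets us substitute $\hat h$:
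\[
\hth^{\,w*}(\hat h)-\theta_0=\frac{\cJ_0}{2n^*}\sum_i(1+\xi_i)\zeta(z_i)+\oP(n^{-1/2}).
\]
Since $2n^*/n\to1$ in probability, subtracting \eqref{eq:MSJ} gives
\[
\sqrt n\{\hth^{\,w*}(\hat h)-\hth_n^{\,w}(\hat h)\}=\frac{\cJ_0}{\sqrt n}\sum_i\xi_i\zeta(z_i)+\oP(1).
\]
Almost surely, $\PP_n\zeta\zeta^\top\to\operatorname{Var}(\zeta)$ and $\max_i\|\zeta(z_i)\|=o(\sqrt n)$. Lindeberg's theorem therefore applies given the data. By Markov's inequality, the $\oP(1)$ term is also conditionally negligible, in probability. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

In each case we take $g=H(x,c)-\theta$ with $H$ bounded, and $\Theta$ a large interval. Then $\hth_n(h)=n^{-1}\sum_iH(x_i,\hg_i(h))$ up to an error of at most $1/n$, which does not affect the argument. Given $f$, let $\chi$ be a smooth compactly supported function that is the identity on a neighborhood of $[0,\sup f]$.

\medskip
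\emph{Case 1: $\kappa>1/d$.} Let $f$ be smooth and compactly supported, and let $H=\chi(c)$. Then $\theta_0=\int f^2>0$. We have $|\chi(c)|\le C|c|^{1/2}$. By subadditivity of the square root,
\[
\E|\hg_1(h)|^{1/2}\le(n-1)\,\E\Big|\frac{K((x_2-x_1)/h)}{(n-1)h^d}\Big|^{1/2}\le C(nh^d)^{1/2}.
\]
Thus $\tilde\theta_n\to0$ in mean, and $\tilde\theta_n$ is inconsistent.

\medskip
\emph{A reduction for $\kappa<1/d$.} Lemmas \ref{lem:lin} and \ref{lem:ver} give $\tilde\theta_n-\E\tilde\theta_n\prec n^{-1/2}$. It suffices to find a model in which the bias exceeds $n^{-1/2+\eta}$ in absolute value infinitely often, for some $\eta>0$.

We construct models indexed by sign sequences $(\xi_j)_{j\ge1}$ such that
\begin{equation}\label{eq:signs}
\E\tilde\theta_n-\theta_0=\sum_j\xi_jb_{nj}+O_\prec(n^{-1}),
\end{equation}
where the $b_{nj}$ are absolutely summable in $j$ and do not depend on the signs. Let the signs be independent and uniform, and let $j_n$ be any sequence of indices. Flipping $\xi_{j_n}$ shows that $|\sum_j\xi_jb_{nj}|\ge|b_{nj_n}|$ with probability at least $1/2$. By Fatou's lemma, some fixed sign sequence satisfies this inequality for infinitely many $n$. So we need only find $j_n$ with $|b_{nj_n}|\ge n^{-1/2+\eta}$ for large $n$ and some $\eta>0$.

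\medskip
\emph{Case 2: $\kappa<1/d$ and $\kappa(\beta+\beta')<1/2$.} Let $\varphi$ be a Schwartz probability density whose Fourier transform is supported in the ball of radius $1/4$. Let $e$ be a unit vector, and put
\[
f(x)=\varphi(x)\Big\{1+c_1\sum_{j\ge1}2^{-j\beta}\cos(2^je^\top x)\Big\},\qquad
A(x)=\varphi(x)\sum_{j\ge1}\xi_j2^{-j\beta'}\cos(2^je^\top x).
\]
Choose $c_1>0$ so that the expression in braces is at least $1/2$. The cosine terms integrate to zero, so $f$ is a density. The dyadic description gives $f\in\Lambda_\infty^\beta$ and $A\in\Lambda_1^{\beta'}$. Take $H(x,c)=\chi(c)A(x)/f(x)$, with $\varphi$ cancelled in the ratio. The assumptions hold for every $k$, and $\theta_0=\int Af$.

For every $p\ge1$ we have $|\chi(\hg_1)-\hg_1|\le C_p|\hg_1-f(x_1)|^p$. Hence \eqref{eq:unif} gives
\[
\E\hth_n(h)=\iint A(x)f(x+hu)K(u)\,du\,dx+O(1/n).
\]
Let $R(\tau)=\int\varphi(x)\varphi(x+\tau)\,dx$. The Fourier transform of $\varphi(\cdot)\varphi(\cdot+\tau)$ is supported in the ball of radius $1/2$. Only products of cosines with equal frequencies therefore contribute to the following integral:
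\[
\int A(x)f(x+\tau)\,dx=\frac{c_1}2R(\tau)\sum_j\xi_j2^{-j(\beta+\beta')}\cos(2^je^\top\tau).
\]
Thus \eqref{eq:signs} holds with
\[
b_{nj}=\frac{c_1}2\,2^{-j(\beta+\beta')}\Big\{\sum_l\tilde w_{nl}\int K(u)R(h_{nl}u)\cos(2^jh_{nl}e^\top u)\,du-R(0)\Big\}.
\]
Integration by parts bounds each integral by $C/(2^jh_{nl})$. Choose $\epsilon>0$ with $(\kappa+\epsilon)(\beta+\beta')<1/2$, and let $2^{j_n}\asymp n^{\kappa+\epsilon}$. The expression in braces tends to $-R(0)\ne0$. Hence $|b_{nj_n}|\ge c_0n^{-(\kappa+\epsilon)(\beta+\beta')}$, as required.

\medskip
\emph{Case 3: $k<\infty$ and $(1-1/k)/d<\kappa<1/d$.} Put $r=(1-d\kappa)/2$, so that $0<kr<1/2$. Choose $0<\epsilon<r$ with $(k+\epsilon)(r+\epsilon)<1/2$. Let $f$ be a smooth compactly supported density that equals one on an open ball. Let $\varpi\ge0$ be nonzero, smooth and compactly supported in that ball. Take
\[
H(x,c)=\varpi(x)\sum_{j\ge1}\xi_j2^{-j(k+\epsilon)}\cos\{2^j(c-1)\}.
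\]
This function has $k$ bounded continuous derivatives in $c$, and each $A_{\lambda0}$ is a multiple of $\varpi$. So the assumptions hold, and \eqref{eq:signs} holds with
\[
b_{nj}=2^{-j(k+\epsilon)}\Big\{\sum_l\tilde w_{nl}\,\E\big[\varpi(x_1)\cos\{2^j(\hg_1(h_{nl})-1)\}\big]-\int\varpi\Big\}.
\]
Let $U=2^{j_n}\asymp n^{r+\epsilon}$. Condition on $x_1$ in the support of $\varpi$. Then $\hg_1(h_{nl})$ is a sum of $n-1$ independent copies of a variable $X$ with
\[
|X|\le\frac C{nh_{nl}^d}=n^{-2r+o(1)},\qquad \operatorname{Var}X\ge\frac{c_0}{n^2h_{nl}^d}=n^{-1-2r+o(1)} .
\]
In particular, $UX\to0$ uniformly. Let $X'$ be an independent copy of $X$. The inequality $\cos u\le1-u^2/4$ on $[-1,1]$ gives
\[
|\E\exp(\mathrm iUX)|^2=\E\cos\{U(X-X')\}\le1-\tfrac12U^2\operatorname{Var}X .
\]
The conditional characteristic function of $\hg_1(h_{nl})$ at $U$ is therefore at most $\exp(-n^{2\epsilon+o(1)})$ in modulus, uniformly in $l$ and $x_1$. So the expression in braces tends to $-\int\varpi\ne0$. Hence $|b_{nj_n}|\ge c_0n^{-(k+\epsilon)(r+\epsilon)}$, which completes the proof. \qed

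\end{document}
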